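# Survival-Time Risk Beyond One Scalar: How Many Channel Statistics a Budget Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much must be known about a bursty packet-loss channel, beyond a Markov fit of order $L$, to predict the survival-time risk of every budgeted schedule. For dense attempts and channels one order above the fit, Zheng et al. showed that one scalar suffices to first order. We show that under a budget the required number of bits is exponential, and we determine its exponent in three regimes. The mission lasts one survival time of $D$ slots, a fixed fraction $\alpha\in(0,1)$ of them is attempted, and all transition probabilities lie in $[\eta,1-\eta]$, strictly so for the fit. For any fixed fit, unknown channel order, $\eta\le1/4$, and a factor-two error, the exponent per slot is $\min\{h(\alpha),\alpha\log(1/\eta)\}$, where $h$ is the binary entropy. The other two regimes concern fits of growing order $L$ that agree with a Gilbert model. If this model is bursty and satisfies an explicit inequality, as the running example of Zheng et al. does, and $D/L$ is large, then channels one order above the fit need $2^L/L^{O(1)}$ bits even when some error exponential in $D$ is tolerated. If $L+2\le D=L+o(L)$ and the error factor is a small enough constant, the exponent is a Shannon capacity strictly between zero and one. All lower bounds also hold for the number of continuous real-valued statistics.

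**Index Terms**—Survival time, bursty packet loss, Markov channel models, transmission scheduling, sketching lower bounds, channel resolvability.

## I. Introduction

A networked controller fails when its updates stop arriving for longer than its survival time. The probability of this event depends on how losses cluster, and clustering is usually described by a low-order Markov model [1] fitted to measured traces [2]. Zheng, Xu, Hofmann, and Fitzek [3] described the channels one order above a fit of order $L$ as a box with $2^L$ coordinates. With an attempt in every slot, one coordinate determines the risk to first order. Under a budget, they exhibited two channels whose risk order is reversed, so no single number ranks the box for all schedules. They asked which further statistics are needed, and their structural results do not cover channels of unknown order.

The closest quantitative work concerns databases, since the probability that a given set of slots is lost is an itemset frequency. Liberty et al. [4] and Price [5] showed, over wide parameter ranges, that no sketch of itemset frequencies beats storing sampled rows or storing all answers. Their hard instances are unrestricted databases. A channel must instead be stationary, reproduce the fit exactly, and stay random in every slot, like a Santha–Vazirani source [6]. For such chains, Skórski [7] gave sharp trace lengths for learning all transition probabilities when $\eta>1/5$, which is a different task from summarizing risks. None of these results tells us whether two scalars might do, or polynomially many. We therefore ask: *how many statistics determine the risk of every budgeted schedule?*

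Our approach treats a schedule as an address. Conditioning on the loss of all attempts concentrates the channel on particular loss patterns, and a compatible channel can behave differently on the patterns of different schedules. The number of statistics is then governed by the number of addresses that the channel can tell apart.

We make three contributions, under the assumptions listed in the abstract and in Section II. (i) For unknown order, we prove that the smaller of a table of all risks and a list of raw samples has the optimal exponent, whatever the fixed fit. (ii) For long survival times, we prove an exponential lower bound inside the box of every bursty Gilbert model. Under an explicit inequality, it is within a polynomial factor of the dimension of the box. (iii) For survival times close to the order of the fit, we show that compression is possible and that its exact exponent is the capacity of a channel from schedules to loss patterns.

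## II. System Model and Problem Statement

### A. Channels and Fits

We use the model of [3]. The outcome $\gamma_t$ is $1$ if an attempt in slot $t$ would succeed and $0$ if it would be lost. A *channel* is a stationary binary Markov chain of finite order. It is *$\eta$-positive* if its transition probabilities $p(a\mid w)$ lie in $[\eta,1-\eta]$. The same bounds then hold given any event determined by earlier slots.

A *fit* of order $L\ge1$ is a stationary $(L+1)$-block law $c$. We always assume
$$\eta<c(m1)/c(m)<1-\eta\qquad\text{for all }m\in\{0,1\}^L .$$
For $M>L$, the class $\mathcal C_{L,M}$ consists of the $\eta$-positive channels of order at most $M$ whose $(L+1)$-block law is $c$.

A fit is *Gilbert-consistent* if it is the $(L+1)$-block law of a fixed two-state chain $F$ with transition probabilities $P(a'\mid a)$. We call $F$ *bursty* if $P(0\mid1)\le P(0\mid0)$. The running example of [3] has $P(0\mid0)=0.6$, $P(0\mid1)=0.1$, and $\eta=0.05$. Throughout, $\log$ has base two.

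### B. Risk and Summaries

We consider missions whose length $T$ equals the survival time $D$, with a budget of $B=\lfloor\alpha D\rfloor$ attempts for a fixed $\alpha\in(0,1)$. One success completes such a mission. A deterministic policy, with or without acknowledgments, is therefore described by the set $\mathcal S\subseteq\{1,\dots,D\}$ of slots it attempts as long as all attempts fail. Its risk on channel $\mathcal M$ is
$$R_{\mathcal M}(\mathcal S)=\Pr\nolimits_{\mathcal M}(\gamma_t=0\text{ for all }t\in\mathcal S).$$

A map $\Phi$ on a class $\mathcal C$ is a *$K$-summary* if
$$\Phi(\mathcal M)=\Phi(\mathcal M')\ \Longrightarrow\ R_{\mathcal M}(\mathcal S)\le K\,R_{\mathcal M'}(\mathcal S)\quad\text{whenever }|\mathcal S|=B .$$
We write $N_K(\mathcal C)$ for the least number of bits of a $K$-summary. The map may be arbitrary, and the fit is known for free. A summary that serves all $T\ge D$ must serve $T=D$, so our lower bounds apply to it too.

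### C. The Box

For $M=L+1$, let $x_m=\Pr(0m0)$ for $m\in\{0,1\}^L$.

**Lemma 1** (Box structure [3, Lemma 1]). *The class $\mathcal C_{L,L+1}$ is parametrized by the $x_m$, which range independently between*
$$x_m^{\rm lo}=\max\{\eta c(0m),\,c(m0)-(1-\eta)c(1m)\},\qquad x_m^{\rm hi}=\min\{(1-\eta)c(0m),\,c(m0)-\eta c(1m)\}.$$
*Moreover, $\Pr(1m1)=c(1m)-c(m0)+x_m$.*

Suppose the fit is Gilbert-consistent, and let $m$ begin with $a'$ and end with $a$. Two-state chains are reversible, so $c(em)=c(m)P(e\mid a')$ and $c(me)=c(m)P(e\mid a)$ for $e\in\{0,1\}$. Lemma 1 then gives
$$p(0\mid0m)=\max\Big\{\eta,\ 1-\eta-\frac{1-\eta-P(0\mid a)}{P(0\mid a')}\Big\}\quad\text{at }x_m^{\rm lo},\tag{1}$$
$$p(e\mid em)=\psi(a,e,a'):=\min\Big\{1-\eta,\ \eta+\frac{P(e\mid a)-\eta}{P(e\mid a')}\Big\}\quad\text{at }x_m^{\rm hi}.\tag{2}$$

For $a=a'=0$, the probability $p(0\mid0m)$ ranges over an interval $[\rho_{\rm lo},\rho_{\rm hi}]$ that does not depend on $m$ and has $P(0\mid0)$ in its interior. This is also the range of the persistence $\rho=p(0\mid0^M)$, the scalar that governs dense attempts in [3]. For bursty $F$, the right side of (1) is at most $\rho_{\rm lo}$ for every $m$.

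### D. Independent Switches

Our lower bounds use an encoding argument, as in [4], and the Borsuk–Ulam argument from nonlinear approximation [9].

**Lemma 2** (Switches). *Let $\mathcal S_1,\dots,\mathcal S_J$ be schedules with $B$ attempts. Let $\mathcal M_z\in\mathcal C$ depend continuously on $z\in[-1,1]^J$, and suppose that*
$$R_{\mathcal M_z}(\mathcal S_i)>K\,R_{\mathcal M_{z'}}(\mathcal S_i)\qquad\text{whenever }z_i=1,\ z'_i=-1 .$$
*Then $N_K(\mathcal C)\ge J$, and every continuous $K$-summary with values in $\mathbb R^d$ has $d\ge J$.*

*Proof:* The $2^J$ vertices of the cube need distinct summaries. The boundary of the cube is a $(J-1)$-sphere, so if $d<J$, the Borsuk–Ulam theorem gives a boundary point $z$ with $\Phi(\mathcal M_z)=\Phi(\mathcal M_{-z})$. Some coordinate of $z$ equals $\pm1$, a contradiction. ∎

Smaller summaries cannot rank channels either. By continuity, some third channel has a risk strictly between those of the two channels that the summary confuses.

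## III. Unknown Order: Tables and Samples Are Optimal

### A. The Exponent

**Theorem 1** (Unknown order). *Fix $\eta\le1/4$, $\alpha\in(0,1)$, and a fit of any order $L$. As $D\to\infty$ with $M\ge D$ and $2\le K=2^{o(D)}$,*
$$\frac1D\log N_K(\mathcal C_{L,M})\ \longrightarrow\ \min\Big\{h(\alpha),\ \alpha\log\frac1\eta\Big\}.$$

The limit does not depend on the fit. If $h(\alpha)\le\alpha\log(1/\eta)$, no model of the channel has a smaller exponent than a list of all $\binom DB$ risks. The theorem also limits estimation, since a method that recovers all risks within a factor $\sqrt K$ from a trace of $n$ slots yields an $n$-bit $K$-summary.

*Proof of the upper bound:* We use the two elementary summaries of [4]. Every risk lies in $[\eta^B,1]$, so storing $\lfloor\log R(\mathcal S)\rfloor$ for all $\mathcal S$ takes $\binom DB O(\log D)$ bits.

Alternatively, draw $\lceil54D\eta^{-B}\rceil$ independent windows of $D$ slots. By the Chernoff bound, the empirical risk of a given schedule has relative error above $1/3$ with probability at most $2e^{-2D}$. Some sample is therefore accurate for all schedules at once, and it is a $2$-summary with $O(D^2\eta^{-B})$ bits. ∎

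### B. A Test for One Block

For the lower bound, the channel must read the schedule from its own outcomes, although every outcome is noisy. It counts the losses in each block and makes all later losses unlikely if a count is wrong. The next lemma shows that passing this test can be made at least as likely as losing a block's attempts at the minimal rate $\eta$.

**Lemma 3** (Block test). *Let $\eta\le1/4$ and $r=\lfloor\alpha n\rfloor$. For large $n$, there are an integer $v$ with $r\le v<n$ and a number $q\in[\eta,1-\eta]$ such that*
$$\omega:=\binom{n-r}{v-r}q^v(1-q)^{n-v}\ge\eta^r,\qquad \frac1\chi:=\frac{\binom nr}{\binom vr}\ge\min\Big\{\binom nr,\frac{\eta^{-r}}{(n+1)^2}\Big\}.$$

*Proof:* If $2r\ge n$, take $v=r$ and $q=1/2$. Then $\omega=2^{-n}\ge4^{-r}\ge\eta^r$.

If $2r<n$, write $\chi(v)=\prod_{l=0}^{r-1}(v-l)/(n-l)$. At $v=\lfloor3n/4\rfloor$ every factor is at least $1/2$, so $\chi(v)\ge2^{-r}\ge(n+1)\eta^r$ for large $n$. Let $v\ge r$ be the least integer with $\chi(v)\ge(n+1)\eta^r$, and let $q=v/n$. Then $q\le3/4$, and $q^r\ge\chi\ge\eta^r$ gives $q\ge\eta$.

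Since $v$ is a mode of the binomial law with parameters $n$ and $q$,
$$\omega=\chi\binom nvq^v(1-q)^{n-v}\ge\frac{\chi}{n+1}\ge\eta^r .$$
Finally, either $v=r$ and $1/\chi=\binom nr$, or minimality gives $\chi=\chi(v-1)\,v/(v-r)\le n(n+1)\eta^r$. ∎

### C. Proof of the Lower Bound

Fix $\epsilon\in(0,1)$ and a large $n>2/(\epsilon(1-\alpha))$. Take $r,v,q,\omega,\chi$ from Lemma 3, and put
$$s=\lceil\sqrt D\rceil,\qquad j=\lfloor(1-\epsilon)D/n\rfloor,\qquad k=\lfloor\epsilon\alpha(1-\alpha)D/2\rfloor .$$

*Step 1: Schedules.* A test schedule consists of the following parts, in order:

- $s$ attempts and then one idle slot;
- a *body* of $j$ blocks, each with $n$ slots and $r$ attempts;
- $k$ *pairs*, each an attempt followed by an idle slot;
- a tail that holds the remaining attempts.

For large $D$, the parts before the tail use at most $B$ attempts and at most $D-B$ idle slots, so the tail exists. Test schedules differ only in their bodies.

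A block of outcomes *passes* if it has exactly $v$ losses. A word of $j$ blocks passes if all its blocks do, and it *covers* a body if it has a loss at each attempt of that body. Under independent losses of probability $q$, the passing words that cover a given body are equally likely and have total probability $\omega^j$.

Let $J=\lfloor\chi^{-j}/8\rfloor$ and draw $2J$ bodies independently and uniformly. A fixed passing word covers a random body with probability $\chi^j$. Among the passing words that cover one drawn body, the expected fraction that also cover another is thus at most $1/4$. By Markov's inequality, some draw contains $J$ bodies for which this fraction is at most $1/2$. We keep these bodies, which define $\mathcal S_1,\dots,\mathcal S_J$.

*Step 2: A process with switches.* Call a slot a *trigger* if it and the $s-1$ slots before it are losses. A trigger is *fresh* if none of the preceding $D$ slots is a trigger. Given $z\in[-1,1]^J$ and an $\eta$-positive chain $F'$ of order $L$, define the loss probability in slot $t$ as follows.

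1. If none of the preceding $D$ slots is a trigger, use the transition law of $F'$.
2. Otherwise, suppose the latest trigger is fresh, and align the layout of a test schedule so that its slot $s$ falls on this trigger. If $t$ lies in the body and all earlier blocks have passed, use $q$. If $t$ is the first slot of a pair, and the body word passed and covers body $i$ and no other, use $\frac12+z_i(\frac12-\eta)$.
3. In every remaining case, use $\eta$.

This is an $\eta$-positive chain of finite order. Its stationary law is unique and continuous in $z$.

*Step 3: Risks.* Put $B'=B-s$ and $Z=\omega^j\eta^{B'-jr}$, so that $Z\ge\eta^{B'}$. If $\mathcal S_i$ fails, then slot $s$ is a trigger. For the rest of the mission, rule 1 does not apply and no further trigger is fresh.

Let $z_i=-1$. If slot $s$ is not fresh or $\gamma_{s+1}=0$, each later attempt is lost with probability $\eta$. This case contributes at most $\eta^{B'}\le Z$ to the risk.

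Otherwise no trigger occurs up to the end of the first failing block, or of the body if none fails, because passing blocks contain a success and $s>2n$. The case in which block $l$ is the first to fail contributes at most
$$\omega^{l-1}\eta^{B'-lr}=\frac Z\omega\Big(\frac{\eta^r}{\omega}\Big)^{j-l}\le\frac Z\omega .$$
If the body word passes, it covers body $i$, so all later loss probabilities equal $\eta$. This case contributes at most $Z$. Hence
$$R(\mathcal S_i)\le(j+2)Z/\omega\qquad\text{if }z_i=-1.\tag{3}$$

Now let $z_i=1$. Each slot is a trigger with probability at most $(1-\eta)^s$. For large $D$, the following events therefore occur in succession, with the stated conditional probabilities:

- none of the slots $-D,\dots,-1$ is a trigger, with probability at least $1/2$;
- slots $0,\dots,s+1$ read $10^s1$, which makes slot $s$ a fresh trigger, with probability at least $\eta^{s+2}$;
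- the body word passes and covers only body $i$, with probability at least $\omega^j/2$;
- the pairs read $(01)^k$, with probability $(1-\eta)^{2k}$;
- the tail attempts are lost, with probability at least $\eta^{B'-jr-k}$.

Since $(1-\eta)^2/\eta\ge9/4$,
$$R(\mathcal S_i)\ge\tfrac14\eta^{s+2}(9/4)^kZ\qquad\text{if }z_i=1.\tag{4}$$
For large $D$, the bound in (4) exceeds that in (3) by a factor greater than $2^k>K$. Neither bound depends on $F'$.

*Step 4: Exact compatibility.* The stationary $(L+1)$-block laws form a polytope with $c$ in its relative interior. Choose a simplex of the same dimension that contains $c$ in its interior and is so small that its vertices $c_l$ define $\eta$-positive chains $F_l$.

Let $c_{l,z}$ be the $(L+1)$-block law of the process of Step 2 with $F'=F_l$. Rule 1 applies with probability at least $1-D(1-\eta)^s\to1$, so
$$c_{l,z}(ma)=c_{l,z}(m)F_l(a\mid m)+o(1)$$
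uniformly in $z$. As $F_l$ has only one stationary law, $c_{l,z}\to c_l$ uniformly. For large $D$ we can therefore write $c=\sum_l\lambda_l(z)c_{l,z}$ with unique positive weights that sum to one and are continuous in $z$.

Mix the $(D+1)$-block laws of these processes with the same weights. Stationarity and $\eta$-positivity are linear conditions on a block law, so the mixture is the block law of a channel $\mathcal M_z\in\mathcal C_{L,D}$. Risks are linear in the block law too, so $\mathcal M_z$ satisfies (3) and (4).

Lemma 2 gives $\liminf D^{-1}\log N_K\ge\frac{1-\epsilon}{n}\log(1/\chi)$. Apply Lemma 3, and let $n\to\infty$ and then $\epsilon\to0$. ∎

## IV. Long Survival Times: The Box Resists Compression

The channels of Section III have high order. We now stay one order above the fit. For independent bits $Y_1,Y_2,Y_3$ that equal $1$ with probability $\zeta$, define
$$G(\zeta)=\mathbb E\ln\psi(Y_1,Y_2,Y_3)-(1-\zeta)\ln\rho_{\rm lo}.$$
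Since $G(0)=\ln(\rho_{\rm hi}/\rho_{\rm lo})>0$, we have $G(\zeta)>0$ for all small $\zeta$.

**Theorem 2** (Long survival times). *Let the fit be Gilbert-consistent with $F$ bursty, and let $M=L+1$. Fix $\alpha\in(0,1)$ and $\zeta\in(0,\frac12]$ with $G(\zeta)>0$. There are $\kappa,\delta>0$ such that, for all large $L$, all $D\ge\kappa L$, and all $K\le2^{\delta D}$,*
$$N_K(\mathcal C_{L,M})\ge\frac1{M^3}\binom M{\lfloor\zeta M\rfloor}.$$
*This holds even if the persistence $\rho$ is known to equal $\rho_{\rm lo}$. If $G(\frac12)>0$, then with $\zeta=\frac12$ and $K=2^{\delta D}$,*
$$\Omega(2^L/L^{7/2})\le N_K(\mathcal C_{L,M})\le O(2^L).$$

*Proof:* The switches are the cycles of the pure cycling shift register [10], that is, words of length $M$ up to rotation. Let $r=\lfloor\zeta M\rfloor$. For a word $w$ with $r$ ones and indices taken modulo $M$, put $\Psi(w)=\prod_t\psi(w_{t-1},w_t,w_{t+1})$.

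For a uniformly random such word, $M^{-1}\ln(\Psi(w)/\rho_{\rm lo}^{M-r})$ has mean tending to $G(\zeta)$ and variance tending to zero. For large $M$, at least half of the words thus satisfy
$$\Psi(w)\ge\rho_{\rm lo}^{M-r}e^{MG(\zeta)/2}.\tag{5}$$
Select such words $w^1,\dots,w^J$ greedily so that any rotations of two different selected words have Hamming distance at least $4$. Each selection excludes at most $M(1+r(M-r))\le M^3/2$ words, so $J\ge\binom Mr/M^3$.

Let $H_i$ be the set of words obtained by deleting the first symbol of a rotation of $w^i$. These sets are disjoint, and none contains $0^L$. Define $\mathcal M_z$ by
$$x_m=x_m^{\rm lo}+\tfrac{1+z_i}2\,(x_m^{\rm hi}-x_m^{\rm lo})\qquad\text{for }m\in H_i,$$
and by $x_m=x_m^{\rm lo}$ for all other $m$. By Lemma 1, this is a compatible channel with $\rho=\rho_{\rm lo}$.

Let $j=\lfloor\min\{B,D-B\}/M\rfloor$. In the first $jM$ slots, schedule $\mathcal S_i$ attempts at the zeros of $w^i$ repeated $j$ times. It spends the remaining $B''=B-j(M-r)$ attempts in the last $B''$ slots. The two parts do not overlap, because $jr\le D-B$. Given any earlier outcomes and any $z$, the final attempts are all lost with a probability in $[\eta^MA,A]$, where $A=\rho_{\rm lo}^{\max\{B''-M,0\}}$.

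Let $z_i=1$. The first $M$ outcomes form $w^i$ with probability at least $\eta^M$. By (2), each further repetition has probability $\Psi(w^i)\le1$. Therefore
$$R(\mathcal S_i)\ge\eta^{2M}\Psi(w^i)^jA .$$

Let $z_i=-1$, and consider an attempt in a slot $t$ with $M<t\le jM$, after all earlier attempts were lost. Slot $t-M$ was attempted, so the context is $0m$ for some $m$. All ones of $0m$ lie at ones of a single rotation of $w^i$.

If $m\in H_l$ with $l\ne i$, then $m$ has at least $r-1$ ones. Rotations of $w^i$ and $w^l$ would then share $r-1$ ones and have distance at most $2$, which was excluded. Hence $x_m=x_m^{\rm lo}$, and by (1) the attempt is lost with probability at most $\rho_{\rm lo}$. Therefore
$$R(\mathcal S_i)\le\rho_{\rm lo}^{(j-1)(M-r)}A .$$

By (5) and $\rho_{\rm lo}\ge\eta$, the two bounds differ by a factor of at least $\eta^{3M}e^{jMG(\zeta)/2}$. Since $jM\ge\min\{\alpha,1-\alpha\}D-M-1$, this exceeds $2^{\delta D}$ for suitable $\delta$ and $\kappa$. Lemma 2 gives the lower bound.

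For the upper bound, store each of the $2^M$ values $p(1\mid w)$ to precision $\eta(\ln K)/D$. All channels in the box share their $M$-block law, so this determines the probability of every word of length $D$ within a factor $K$. For $K=2^{\delta D}$, each value takes $O(1)$ bits. ∎

The condition $G(\frac12)>0$ holds for the running example, as Section VI shows. It also holds for every bursty $F$ with mean burst length at most $2$ once $\eta$ is small enough. In that case $\rho_{\rm lo}=\eta$, while $\psi$ stays bounded away from zero.

## V. Short Survival Times: A Capacity Decides

### A. The Channel from Schedules to Loss Patterns

For $u\in\{0,1\}^n$ and $a,a'\in\{0,1\}$, let $V_n^{aa'}(\cdot\mid u)$ be the law of $(\gamma_1,\dots,\gamma_n)$ under $F$, conditioned on $\gamma_0=a$, on $\gamma_{n+1}=a'$, and on a loss in every slot $t$ with $u_t=1$. We regard $V_n^{00}$ as a communication channel with input $U$ and output $Y$, and set
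$$C_n(\alpha)=\frac1n\max\{I(U;Y):\mathbb E|U|=\alpha n\},$$
where $|U|$ counts the ones of $U$. The function $C_n$ is concave and takes values in $[0,1]$.

**Theorem 3** (Short survival times). *Let the fit be Gilbert-consistent, and fix $\alpha\in(0,1)$ and $K\in(1,\rho_{\rm hi}/\rho_{\rm lo})$. The limit $C(\alpha)=\lim_nC_n(\alpha)$ exists. As $L\to\infty$ with $L+2\le D=L+o(L)$ and any $M\ge L+1$,*
$$\frac1L\log N_K(\mathcal C_{L,M})\ \longrightarrow\ C(\alpha).$$

If $F$ is memoryless with loss rate $p$, then $V_n^{00}$ consists of $n$ uses of a Z-channel, and
$$C(\alpha)=h\big((1-\alpha)(1-p)\big)-(1-\alpha)h(p).$$
For $p=1/2$, the maximum is at $\alpha=3/5$, where $(5/4)^{L+o(L)}$ bits are necessary and sufficient.

We show that, for each large $n$, all limit points of $L^{-1}\log N_K$ are within $O(1/n)$ of $C_n(\alpha)$. This proves both claims of the theorem. Implied constants depend only on $F$, $\eta$, $\alpha$, and $K$.

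### B. Lower Bound by Channel Coding

We use the coding theorem in the following form [11, Ch. 10]. For a discrete memoryless channel and an input law, there are codes of length $j$ with $2^{j(I(U;Y)-o(1))}$ codewords and maximal error probability $o(1)$, whose codewords share one type that tends to the input law.

Apply this to $V_n^{00}$ with an optimal input law and $j=\lfloor(1-\epsilon)L/(n+1)\rfloor$, where $\epsilon=1/(\alpha n)$. Schedule $\mathcal S_i$ attempts slots $1$ and $2$. The $j$ blocks of codeword $i$ follow, each closed by an extra attempt. Then come a filler and attempts in slots $L+1$ and $L+2$, and all later slots are idle. The filler has $\epsilon L+O(n)$ slots and must hold $\alpha\epsilon L-(1-\alpha)j+o(L)$ attempts. This is possible because $\alpha\epsilon L=L/n>j$.

For each $m$ that begins and ends with $0$, let $i(m)$ be the message decoded from the blocks of $m$, read as slots $2,\dots,L+1$. Using Lemma 1, set
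$$p(0\mid0m)=\tfrac12(\rho_{\rm hi}+\rho_{\rm lo})+\tfrac12z_{i(m)}(\rho_{\rm hi}-\rho_{\rm lo}),$$
and leave the other coordinates at their values under $F$.

We have $R(\mathcal S_i)=\sum_mc(0m)\,p(0\mid0m)$, where the sum runs over the $m$ with a loss at every attempt of $\mathcal S_i$. Under the normalized weights $c(0m)$, the blocks of $m$ are independent outputs of $V_n^{00}$, by the Markov property. Hence $i(m)=i$ with probability $1-o(1)$, uniformly in $i$.

The risks for $z_i=1$ and $z_i=-1$ thus have ratio at least $\rho_{\rm hi}/\rho_{\rm lo}-o(1)>K$. Lemma 2 gives $\liminf L^{-1}\log N_K\ge C_n(\alpha)-O(1/n)$. ∎

### C. Upper Bound by Sampling

The argument adapts the random selection used for channel resolvability by Han and Verdú [8].

*Step 1: Boundary symbols cost $O(1)$ bits.* Under $V_n^{aa'}(\cdot\mid u)$, the outcomes form an inhomogeneous Markov chain whose forward transitions do not depend on $a$. Each transition produces a loss with probability at least $\eta^2$. Two copies with different $a$ can therefore be coupled to agree after a time with geometric tail. By reversal, the same holds for $a'$.

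We can thus couple $Y\sim V_n^{aa'}(\cdot\mid u)$ with $Y^0\sim V_n^{00}(\cdot\mid u)$ so that they differ only in a prefix and a suffix of bounded expected length. For any random input $(A,A',U)$, it follows that $H(Y\mid Y^0)=O(1)$ and
$$I(A,A',U;Y)\le I(U;Y^0)+O(1).$$

The channel with input $(a,a',u)$ therefore has capacity at most $nC_n(\alpha)+O(1)$ under the constraint $\mathbb E|U|=\alpha n$. Let $Q_n$ be its optimal output law, and let $\mu$ be a supergradient of its capacity as a function of $\mathbb E|U|$. Concavity gives $|\mu|\le1/\min\{\alpha,1-\alpha\}$. The optimal input maximizes mutual information minus $\mu\,\mathbb E|U|$ without constraint, so the first-order conditions give
$$D_{\rm KL}\big(V_n^{aa'}(\cdot\mid u)\,\|\,Q_n\big)\le nC_n(\alpha)+\mu(|u|-\alpha n)+O(1)\quad\text{for all }a,a',u.\tag{6}$$

*Step 2: One sampling law for all schedules.* Place $j=\lfloor(D-1)/(n+1)\rfloor$ blocks of $n$ slots in the mission, with a separating slot on both sides of each. Let $Q$ be the product of $Q_n$ on the blocks and the uniform law on the other $D-nj$ slots. Let $W_{\mathcal S}$ be the law of the $D$ outcomes under $F$, given that $\mathcal S$ fails.

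Given the slots outside the blocks, the blocks are independent under $W_{\mathcal S}$, with laws of the form $V_n^{aa'}$. So $\log(W_{\mathcal S}/Q)$ is at most $D-nj$ plus a sum of $j$ conditionally independent bounded terms, whose means obey (6). The number of attempts inside the blocks differs from $\alpha nj$ by at most $D-nj+1$.

Hoeffding's inequality now gives $\Gamma=C_n(\alpha)+O(1/n)$ and $\xi=\xi(n)>0$ such that, for large $D$ and every $\mathcal S$,
$$E_{\mathcal S}=\{y:W_{\mathcal S}(y)>2^{\Gamma D}Q(y)\}\qquad\text{satisfies}\qquad W_{\mathcal S}(E_{\mathcal S})\le e^{-\xi D}.$$

*Step 3: The summary.* Let $d=D-L-1=o(L)$. A compatible channel of any order agrees with $F$ on the first $L+1$ slots. Its likelihood ratio $\ell(y)=\Pr_{\mathcal M}(y)/\Pr_F(y)$ therefore lies in $[\eta^d,\eta^{-d}]$, and
$$R_{\mathcal M}(\mathcal S)=R_F(\mathcal S)\sum_yW_{\mathcal S}(y)\ell(y).$$
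The sum is at least $\eta^d$, and $E_{\mathcal S}$ contributes at most $e^{-\xi D}\eta^{-d}=o(\eta^d)$ to it.

Draw $\lceil D^22^{\Gamma D}\eta^{-2d}\rceil$ independent words $Y$ from $Q$. Estimate the sum by the average of
$$\ell(Y)\,\frac{W_{\mathcal S}(Y)}{Q(Y)}\,\mathbf 1\{Y\notin E_{\mathcal S}\}.$$
These terms lie in $[0,2^{\Gamma D}\eta^{-d}]$ and have mean at least $\eta^d/2$. By the Chernoff bound, their average misses its mean by a fixed relative amount $\theta<1$ with probability at most $2e^{-\theta^2D^2/6}$. With probability $1-o(1)$, it is thus accurate for all of the at most $2^D$ schedules.

Store an accurate sample together with its values $\ell(Y)$, rounded to relative precision $\theta$. This takes $O(D)$ bits per word and is a $K$-summary for small $\theta$. Hence $\limsup L^{-1}\log N_K\le C_n(\alpha)+O(1/n)$. ∎

The sampling law does not depend on the unknown channel. In the box with $D=L+2$, each $\ell(Y)$ is a function of one coordinate $x_m$. For any given channel, a random set of $2^{(C(\alpha)+o(1))L}$ coordinates therefore suffices with high probability.

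### D. Range of the Exponent

**Proposition 1.** *Let $h_0>0$ be the smallest entropy of one slot of $F$ given fixed values of both its neighbors. For every $\alpha\in(0,1)$,*
$$0<C(\alpha)\le\log(1+2^{-h_0})<1 .$$

*Proof:* Let $\bar y$ be the expected fraction of successes in $Y$, so that $H(Y)\le nh(\bar y)$. Successes occur only in idle slots, and each idle slot contributes at least $h_0$ to $H(Y\mid U)$. Hence $C_n(\alpha)\le\max_{\bar y}[h(\bar y)-h_0\bar y]=\log(1+2^{-h_0})$.

For positivity, take $n$ even, attempt all even slots, and attempt each odd slot independently with probability $1/2$. This gives $n/2$ independent uses of a fixed nontrivial Z-channel, so $C(3/4)>0$. A nonnegative concave function on $(0,1)$ that is positive at one point is positive throughout. ∎

## VI. Evaluation for the Running Example

In the running example, $\rho_{\rm lo}=11/30$ and $\rho_{\rm hi}=19/20$. By (2), $\psi=19/20$ on the triples $000$, $001$, $110$, and $111$. On $100$, $101$, $011$, and $010$, it equals $2/15$, $11/20$, $79/180$, and $37/40$, respectively. Hence
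$$G(\tfrac12)=\frac18\ln\frac{(\frac{19}{20})^4\cdot\frac2{15}\cdot\frac{11}{20}\cdot\frac{79}{180}\cdot\frac{37}{40}}{(\frac{11}{30})^4}>\frac18\ln1.34>0,$$
and Theorem 2 applies with $\zeta=1/2$.

Given its two neighbors, a slot succeeds with probability $1/10$, $3/5$, or $81/85$. Thus $h_0=h(4/85)$, and Proposition 1 gives $C(\alpha)<0.87$. Since $\rho_{\rm hi}/\rho_{\rm lo}=57/22$, Theorem 3 applies with $K=2$. The two terms in Theorem 1 cross at $\alpha\approx0.127$. Table I collects the results.

**Table I.** Size of a summary in the running example.

| Setting | Accuracy | Size |
|---|---|---|
| Dense attempts, $M=L+1$ [3] | first order | one scalar |
| Budget, $L+2\le D=L+o(L)$, any $M>L$ | factor $2$ | $2^{(C(\alpha)+o(1))L}$ bits, $0<C(\alpha)<0.87$ |
| Budget, $D\ge\kappa L$, $M=L+1$ | factor $2^{\delta D}$ | $2^L/L^{O(1)}$ bits |
| Budget, $L$ fixed, $M\ge D$ | factor $2$ | $2^{(\min\{h(\alpha),\,\alpha\log20\}+o(1))D}$ bits |

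The middle two rows both apply to the same box. It can be compressed exponentially when the survival time barely exceeds the memory of the fit, and only polynomially when the survival time is a large multiple of that memory. The channels behind the third row all share the persistence $\rho$, so they have the same first-order risk under dense attempts.

## VII. Conclusion

The single scalar that governs dense attempts has no small counterpart under a budget. For unknown order and $\eta\le1/4$, a fixed fit does not improve the exponent of a risk table or of raw samples. One order above a bursty Gilbert-consistent fit, long survival times require exponentially many statistics, and nearly as many as the box has coordinates when $G(\frac12)>0$. For survival times close to the order of a Gilbert-consistent fit, the exponent is a Shannon capacity.

These results are asymptotic and concern summaries that serve all schedules, since the risk of one known schedule is itself a single number. The upper bounds are proved for missions of one survival time. The exponent for intermediate ratios $D/L$, and for long survival times when $G(\frac12)\le0$, remains open.
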